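# Gaussian Bandits with Faint Side Observations: Optimal Regret Uniformly over the Feedback Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian bandits with side observations, a known matrix specifies the noise with which each arm reveals the mean of every other arm. The linear program that governs the asymptotic regret has value zero whenever all entries of this matrix are finite, however large they are. We ask what the regret is in that case.

The answer is the value $V$ of a convex program in which every arm has its own horizon: the smaller of the true horizon and the variance with which the optimal arm observes it. We prove a lower bound of $V-o(V)-O(1)$ and give an algorithm with regret at most $V+O(V^{5/6}+1)$. Both bounds are uniform over all normalized matrices and all horizons, including the infinite one. We also determine exactly how lifetime regret trades off against regret at finite times. The best pairs of approximation factors are $e^w/w$ at all times and $(e^w-1)/w$ over the lifetime, for $0<w\le1$.

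## 1 Introduction

A player in a stochastic online learning problem repeatedly chooses one of $K$ arms and tries to lose little against the arm of highest mean. How much must be lost depends on what is seen after each choice. Under bandit feedback the regret grows logarithmically, with the constant found by Lai and Robbins [LR85]. Under full feedback it stays bounded.

Many applications lie between these extremes. In a recommendation system, almost any reaction of a user says something about almost any item, though usually very little. Feedback graphs [MS11, CKLB12] force each such link to be either present or absent. The model of Wu, György and Szepesvári [WGS15] grades the links: playing arm $j$ yields a Gaussian observation of arm $i$ with known variance $\sigma_{j,i}^2$. For an arbitrary matrix $\Sigma=(\sigma_{j,i})$, Atsidakou, Papadigenopoulos, Caramanis, Sanghavi and Shakkottai [APC+22] bound the coefficient of $\log T$ in the regret from below by a linear program (LP). They also give an algorithm that matches the LP up to a constant factor.

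Plays of the optimal arm are free in this LP. Its value is therefore zero as soon as every entry of $\Sigma$ is finite. Consider the matrix

$$
\sigma_{i,i}^2=1,\qquad \sigma_{j,i}^2=s\quad(j\ne i). \tag{1}
$$

For $s=\infty$ this is the standard bandit. For every finite $s$, the lower bound of [APC+22] vanishes, while their upper bound contains a term that grows as a power of $s$. Neither bound identifies what the player must pay. We therefore ask:

*What is the optimal regret, to leading order, uniformly over the matrix and the horizon? In particular, when the regret is bounded, what is its value over the whole lifetime?*

### 1.1 Our Contributions

We answer both questions, with the exact leading constant, for every mean vector with a unique optimal arm. Our error terms depend on $K$ and on the means, but not on the matrix or the horizon.

**A lower bound with one horizon per arm.** Let $k$ be the optimal arm. Playing $k$ says almost nothing about arm $i$ before round $\sigma_{k,i}^2$, and supplies ample information soon afterwards. Paid exploration of $i$ is needed only until then. In Section 4 we accordingly replace $\log T$, in the constraint for arm $i$, by $\log\min\{T,\sigma_{k,i}^2\}$. Together with one family of nonlinear constraints, this gives a convex program whose value $V_T$ bounds the regret from below.

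**A matching algorithm.** In Section 5 we give an algorithm with regret at most $V_T+O(V_T^{5/6}+1)$ for any target horizon $T\le\infty$. For the matrix (1), with suboptimality gaps $\Delta_i$, the optimal lifetime regret is

$$
(1+o(1))\sum_{i\ne k}\frac{2\log s}{\Delta_i}\qquad(s\to\infty).
$$

**The trade-off between lifetime and finite-time regret.** The cheapest way to explore over a lifetime need not extend the cheapest way to explore up to time $t$. In Section 6 we find all pairs $(\rho,\kappa)$ for which one policy can be within a factor $\rho$ of optimal at all times and within a factor $\kappa$ over the lifetime. The best $\kappa$ equals $e-1$ at the smallest possible $\rho$. It behaves as $1+1/(2\rho)$ for large $\rho$.

Complete proofs are in the Appendix.

### 1.2 Related Work

LP lower bounds for side observations go back to [BES14]. The finite-time lower bounds of [WGS15] cover general matrices. Their constraints are imposed at the final round and count the plays of the optimal arm, so they can be met for free once the horizon is long.

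For a fixed model, the exact coefficient of $\log T$ is given by the program of Graves and Lai [GL97], which is attained under regularity conditions in [CMP17, DM23]. Non-asymptotic bounds with the same leading term appear in [WF23]. In our regime that term is zero, so the whole regret lies in the remainder. For feedback graphs, [MMZ22] show that terms depending on $K$ and the gaps can dominate the asymptotic term. We fix $K$ and the gaps and let the matrix vary.

The closest work is by Degenne, Garcelon and Perchet [DGP18]. They study a standard bandit in which a free observation arrives with probability $\epsilon$ in each round, which is an erasure analogue of (1). They show that the regret is of order $\sum_i\log(1/\epsilon)/\Delta_i$. For a passive observer, their leading constants are $1/2$ in the lower bound and $24$ in the upper bound. We borrow their idea of changing measure at an early round and then using the monotonicity of the play counts. Bounded regret in other structured bandits is studied, up to constant factors, in [LM14, TLR20, JZ20]. We are not aware of an earlier exact constant for faint observations, or of a sharp bound that is uniform over general matrices.

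Our algorithm freezes an estimate and abandons it if later data disagree, as in [LS17] and [DM23]. Its exploration plan uses the reduction from incremental optimization to randomized online bidding, for which the optimal ratio $e$ is known [CKNY08]. Trade-offs between a worst-case ratio and the ratio at one designated target are studied for bidding and ski rental in [ADJ+20, SLLA23]. Lemma B.1 solves a problem of this type, and we make no priority claim for it as a statement about bidding.

## 2 Problem Definition

**Model.** There are $K\ge2$ arms with unknown means $\mu\in\mathbb R^K$, and a known matrix $\Sigma$ with entries in $(0,\infty]$. When arm $j$ is played, the player receives, independently for each $i$, a sample from $\mathcal N(\mu_i,\sigma_{j,i}^2)$. An infinite entry means that no sample is received.

Let $\mathcal S_K$ be the set of matrices with $\max_i\min_j\sigma_{j,i}\le1$. If every arm can be observed at all, this normalization is a choice of units. We assume nothing else about $\Sigma$, not even that its diagonal is finite.

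A policy may depend on $\Sigma\in\mathcal S_K$ and on a target horizon $T\in\mathbb N\cup\{\infty\}$. Let $\Delta_j(\mu)=\max_i\mu_i-\mu_j$, and let $N_j(t)$ count the plays of $j$ in the first $t$ rounds. The regret is

$$
R_t(\mu)=\sum_j\Delta_j(\mu)\,\mathbb E[N_j(t)].
$$

The *lifetime regret* is $R_\infty(\mu)=\lim_tR_t(\mu)$.

**Technical notation.** Let $\Theta$ be the set of mean vectors with a unique optimal arm $i^*(\mu)$. We write $\Delta_{\min}$ for the smallest positive gap and $\Delta_{\max}$ for the largest gap. For $c\in\mathbb R^K_{\ge0}$, the weighted number of samples of arm $i$ is

$$
\zeta_i(c)=\sum_j c_j/\sigma_{j,i}^2 .
$$

Let $\mathbf e_k$ be the $k$-th unit vector and $\mathbf 1_{-k}=\sum_{j\ne k}\mathbf e_j$. Put $H(x,y)=xy/(x+y)$, with $H(0,0)=0$.

The letter $C$ denotes a constant that may change from line to line. It depends only on $K$ and $\mu$, unless further dependence is stated. It never depends on $\Sigma$, $T$ or $t$.

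## 3 Estimator and Concentration Bounds

We use the maximum-likelihood estimator of [APC+22], which averages the samples of each arm with weights equal to their inverse variances. We only need it along sequences of plays that are fixed in advance.

**Fact 3.1.** *Fix a sequence of plays. Let $\hat\mu(t)$ be the estimator after $t$ rounds, and let $z_i(t)=\zeta_i(N(t))$.*

*(a) For all $i$ and all $n,x>0$,*

$$
\Pr\big[\exists t:\ z_i(t)\ge n,\ |\hat\mu_i(t)-\mu_i|>x\big]\le2e^{-nx^2/2}.
$$

*(b) Fix $t$ with all $z_i(t)>0$. For $\nu\in\mathbb R^K$ and $\eta>0$, put $d_i=(|\nu_i-\mu_i|-\eta)^+$. Then*

$$
\Pr\big[\|\hat\mu(t)-\nu\|_\infty\le\eta\big]\le\exp\Big(-\tfrac12\sum_iz_i(t)d_i^2\Big).
$$

*Proof.* Part (a) is Ville's inequality for the two martingales $\exp(\pm xz_i(\hat\mu_i-\mu_i)-x^2z_i/2)$; compare Section 3 of [APC+22]. In part (b), the errors $\hat\mu_i-\mu_i$ are independent with laws $\mathcal N(0,1/z_i)$. Whenever $d_i>0$, the event forces the $i$-th error to be at least $d_i$ in the direction of $\nu_i$. ∎

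## 4 Uniform Regret: Lower Bound

We take the usual notion of consistency and make it uniform in the matrix.

**Definition 4.1.** A policy is *uniformly consistent* if, for every $\lambda\in\mathbb R^K$ and $p>0$, there is an $A<\infty$ such that $R_t(\lambda)\le At^p$ for all $\Sigma\in\mathcal S_K$, all $T$, and all finite $t\le T$.

Fix $\mu\in\Theta$ with $k=i^*(\mu)$. For $t\in\mathbb N\cup\{\infty\}$, define the logarithmic horizon of arm $i$ by

$$
L_i(t)=\log^+\min\{t,\sigma_{k,i}^2\}.
$$

Let $\mathcal C_t(\mu)$ be the set of $c\in\mathbb R^K_{\ge0}$ with $c_k=0$ such that, for all $i\ne k$,

$$
\zeta_i(c)\ge\frac{2L_i(t)}{\Delta_i^2},\qquad
\zeta_k(c)\ge\frac{2L_k(t)}{\Delta_i^2},\qquad
H\big(\zeta_i(c),\zeta_k(c)\big)\ge\frac{2\min\{L_i(t),L_k(t)\}}{\Delta_i^2}. \tag{2}
$$

Our benchmark is

$$
V_t(\mu)=\min_{c\in\mathcal C_t(\mu)}\langle\Delta(\mu),c\rangle, \tag{3}
$$

with $V_t=\infty$ if the set is empty.

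The three constraints correspond to the three ways in which arm $i$ could be better than arm $k$: its mean is higher than it seems, the mean of $k$ is lower, or both. In the last case, playing $k$ exposes the error as soon as either mean is resolved. This is why the smaller horizon appears.

**Fact 4.2.**

*(a) The sets $\mathcal C_t(\mu)$ are closed and convex, are stable under increasing any coordinate other than $k$, and shrink as $t$ grows. Moreover, $V_1=0$ and $V_\infty=\lim_tV_t$.*

*(b) Adding $x\mathbf 1_{-k}$ to $c$, with $x\ge0$, raises by at least $x/2$ every left side in (2) whose right side is positive. In particular, $V_t(\mu)\le C\log t$.*

*(c) If $a,b>0$ and $a\Delta_j(\nu)\le\Delta_j(\mu)\le b\Delta_j(\nu)$ for all $j$, then $V_t(\nu)\le(b^2/a)V_t(\mu)$.*

**Theorem 4.3.** *For every uniformly consistent policy, every $\mu\in\Theta$ and every $\epsilon>0$, there is a constant $C$, depending on these three, such that*

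$$
R_t(\mu)\ge(1-\epsilon)V_t(\mu)-C\qquad\text{for all }\Sigma\in\mathcal S_K\text{ and }t\le T\le\infty.
$$

The theorem follows from a statement about the play counts themselves, which we use again in Section 6.

**Proposition 4.4.** *Let $\mu\in\Theta$ and $k=i^*(\mu)$, and let $1/\epsilon\ge2$ be an integer. There are a finite set $\Lambda\subset\mathbb R^K$ and a constant $C$, both depending only on $\mu$ and $\epsilon$, with the following property.*

*Let $\Sigma\in\mathcal S_K$, $t<\infty$ and $A\ge1$. Suppose that a policy satisfies $R_\tau(\lambda)\le A\tau^\epsilon$ for all $\lambda\in\Lambda$ and $\tau\le t$. Put $n_j=\mathbb E_\mu[N_j(t)]$ for $j\ne k$, and $n_k=0$. Then*

$$
\frac{(1+4\epsilon)^2}{1-\epsilon}\,n+C(1+\log A)\,\mathbf 1_{-k}\ \in\ \mathcal C_t(\mu).
$$

## 5 Algorithm and Regret Analysis

### 5.1 Description of the Algorithm and Main Results

The algorithm works in epochs. Each epoch estimates the means from scratch. If the estimated gaps are large compared with the accuracy of the estimate, the algorithm commits to a schedule computed from them. It follows that schedule for as long as new data agree with the estimate.

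**Exploration plans.** A play cannot be undone, so a schedule must pass through the sets $\mathcal C_m$ monotonically. The minimizers in (3) need not do so. For $w\in(0,1]$, put

$$
\rho(w)=\frac{e^w}{w},\qquad\kappa(w)=\frac{e^w-1}{w}.
$$

**Lemma 5.1.** *Let $\nu\in\Theta$, $T\le\infty$ and $w\in(0,1]$. There is a coordinatewise nondecreasing sequence $g(m)\in\mathcal C_m(\nu)$, indexed by the positive integers $m\le T$, such that*

$$
\langle\Delta(\nu),g(m)\rangle\le\min\{\rho(w)V_m(\nu),\ \kappa(w)V_T(\nu)\}.
$$

We call $g$ the *plan* for $(\nu,w)$.

**Sweeps.** A *sweep* consists of $K$ rounds in which, for each $i$, we play a fixed arm $j$ with $\sigma_{j,i}\le1$. It adds at least one to every weighted number of samples.

---

**Algorithm 1**

*Input:* $\Sigma$, $T$, and for each arm $k$ two parameters $\theta_k\in(0,1/10]$ and $w_k\in[\theta_k,1]$.

For epochs $r=1,2,\dots$, until $T$ rounds have been played:

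1. **Estimation.** Perform $r^4$ sweeps. Let $\nu$ be the estimator computed from these rounds, and let $k$ be an arm that maximizes $\nu_k$.

2. **Waiting.** If $\Delta_j(\nu)\notin[1/(\theta_kr),\,r]$ for some $j\ne k$, play $k$ for $2^r$ rounds and begin the next epoch.

3. **Commitment.** Otherwise, let $g$ be the plan for $(\nu,w_k)$, and let $\beta=(1+\theta_k)/(1-3\theta_k)^2$. Perform $r^4$ *opening* sweeps. Then, for $m=1,2,\dots$:
   - Make *planned* plays until each $j\ne k$ has received $\lceil\beta g_j(m)\rceil$ of them in this epoch. Insert one sweep after every $Kr^2$-th planned play of the epoch.
   - Make one *greedy* play of $k$.

   **Test.** At the end of the opening sweeps, and after every later round, compute $\hat\mu$ from the rounds of the current Step 3. If $\|\hat\mu-\nu\|_\infty>1/r$, begin the next epoch.

---

**Main results.** The constants below do not depend on the parameters, so the parameters may be chosen as functions of $\Sigma$ and $T$.

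**Theorem 5.2.** *For all $\Sigma\in\mathcal S_K$ and $t\le T\le\infty$, Algorithm 1 satisfies the following.*

*(i) For every $\mu\in\mathbb R^K$, we have $R_t(\mu)\le C(1+\log t)^5$. In particular, the algorithm is uniformly consistent.*

*(ii) For every $\mu\in\Theta$ with $k=i^*(\mu)$,*

$$
R_t(\mu)\le(1+C_K\theta_k)\min\{\rho(w_k)V_t(\mu),\ \kappa(w_k)V_T(\mu)\}+C\theta_k^{-5},
$$

*where $C_K$ depends only on $K$.*

The *tuned* algorithm uses $\theta_k=w_k=\frac1{10}(1+V_T(\mathbf e_k))^{-1/6}$. If $V_T(\mathbf e_k)=\infty$, it uses $\theta_k=w_k=1/10$.

**Corollary 5.3.** *For every $\mu\in\Theta$, the tuned algorithm satisfies*

$$
R_T(\mu)\le V_T(\mu)+C\big(1+V_T(\mu)\big)^{5/6}\qquad\text{for all }\Sigma\in\mathcal S_K\text{ and }T\le\infty.
$$

Together with Theorem 4.3, this identifies $V_T$ as the optimal regret. Along a sequence of problems it gives an explicit constant, which is optimal under a weaker consistency assumption.

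**Corollary 5.4.** *Let $\mu\in\Theta$, $\Sigma_s\in\mathcal S_K$ and $T_s\le\infty$. Suppose that, as $s\to\infty$,*

$$
1/\sigma_{j,i}^2(s)\to p_{j,i}<\infty,\qquad L_i(T_s)/\log s\to a_i<\infty.
$$

*Let $v(\mu)$ be the value of (3) with $p_{j,i}$ in place of $1/\sigma_{j,i}^2$ and $a_i$ in place of $L_i$. Then the tuned algorithm has $R_{T_s}(\mu)/\log s\to v(\mu)$.*

*Conversely, suppose that a sequence of policies has $R_{T_s}(\lambda)=o(s^p)$ for all $\lambda\in\mathbb R^K$ and $p>0$. Then $\liminf_sR_{T_s}(\mu)/\log s\ge v(\mu)$.*

For the matrix (1) and $T_s=\infty$, the matrix $(p_{j,i})$ is the identity, $a_k=0$, and $a_i=1$ for $i\ne k$. Hence $v(\mu)=\sum_{i\ne k}2/\Delta_i$.

For a fixed matrix and $T_s=s$, we have $a_i=1$ if $\sigma_{k,i}=\infty$ and $a_i=0$ otherwise. This recovers the Graves–Lai constant. The first two constraints of (2) then form the LP of [APC+22]. The third matters only if $\sigma_{k,k}=\infty$, and it increases the value by a factor of at most two.

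### 5.2 Outline of the Regret Analysis

Consider an epoch $r$ that enters Step 3. We call the commitment *accurate* if $\|\nu-\mu\|_\infty\le2/r$, and *inaccurate* otherwise. Given $\nu$, the schedule is deterministic until a test fails, so Fact 3.1 applies.

**Accurate commitments.** These produce the leading term.

**Lemma 5.5.** *If the commitment of epoch $r$ is accurate, then $\mu\in\Theta$ and $k=i^*(\mu)$. The total gap of its plays within the first $t$ rounds of the game is at most*

$$
Cr^4+(1+c_0\theta_k)\min\{\rho(w_k)V_t(\mu),\ \kappa(w_k)V_T(\mu)\},
$$

*where $c_0$ is an absolute constant.*

**Inaccurate commitments.** The danger is that the algorithm plays a suboptimal arm greedily while only faint observations, of some variance $S$, can expose the error. Exposure then takes about $S$ rounds. The constraints (2) ensure that the commitment survives the planned plays with probability at most about $1/S$. The two factors cancel, which makes the bound uniform in $\Sigma$.

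**Lemma 5.6.** *Given the history up to an inaccurate commitment in epoch $r$, the expected regret of that Step 3 is at most $Cr^4$.*

Theorem 5.2 follows by summing these bounds over the epochs.

## 6 Lifetime versus Finite-Time Regret: Exact Trade-off

With $T=\infty$, the tuned algorithm needs no horizon and is optimal over the lifetime. It can nevertheless be far from optimal along the way.

To see why, take two suboptimal arms. A cheap one, of gap $\delta$, reveals only itself. An expensive one, of gap $1$, reveals both. Suppose that their constraints eventually require the same number of plays, and that the horizon of the cheap arm comes much earlier. Over the lifetime it is best to play only the expensive arm. At the first horizon, that choice costs about $1/\delta$ times the optimum.

**Definition 6.1.** A pair $(\rho,\kappa)$ of positive reals is *attainable* if, for every $K$ and $\epsilon>0$, some uniformly consistent policy that ignores $T$ has the following property. For each $\mu\in\Theta$ there is a constant $C$ such that, for all $\Sigma\in\mathcal S_K$ and $t<\infty$,

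$$
R_t(\mu)\le(\rho+\epsilon)V_t(\mu)+C,\qquad R_\infty(\mu)\le(\kappa+\epsilon)V_\infty(\mu)+C.
$$

**Theorem 6.2.** *A pair $(\rho,\kappa)$ is attainable if and only if, for some $w\in(0,1]$,*

$$
\rho\ge\frac{e^w}{w}\qquad\text{and}\qquad\kappa\ge\frac{e^w-1}{w}.
$$

Thus the two factors in Theorem 5.2(ii) cannot be improved jointly, for any value of $w_k$. In particular, no pair with $\kappa=1$ is attainable.

## Conclusion and Further Directions

We have determined the leading term of the optimal regret uniformly over the feedback matrix and the horizon. The rows of the matrix play two different roles. The rows of suboptimal arms set the price of information, while the row of the optimal arm sets how long it must be bought.

Our remainder terms are not uniform in $K$ or in the gaps, and we have not tried to optimize the exponent $5/6$. The necessity part of Theorem 6.2 lets $K$ grow, so the trade-off for a fixed number of arms remains open. For mean vectors with several optimal arms, we prove only a polylogarithmic upper bound.

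## A Uniform Regret Lower Bound: Omitted Proofs

### A.1 Proof of Fact 4.2

(a) The function $H$ is continuous, nondecreasing, concave and positively homogeneous. Each $L_i(t)$ is nondecreasing in $t$, with $L_i(1)=0$. Finally, $\mathcal C_\infty=\bigcap_{t<\infty}\mathcal C_t$, and the objective has compact sublevel sets on $\{c\ge0:c_k=0\}$. This gives both the existence of minimizers and $V_\infty=\lim_tV_t$.

(b) If $L_i(t)>0$, then $\sigma_{k,i}>1$. Some $j\ne k$ then has $\sigma_{j,i}\le1$, so $\zeta_i(\mathbf 1_{-k})\ge1$. This argument also covers $i=k$. For the third constraint, use that $H$ is superadditive and $H(x,x)=x/2$. It follows that $(4\log t/\Delta_{\min}^2)\mathbf 1_{-k}$ is feasible.

(c) The two vectors have the same optimal arm, and hence the same $L_i$. If $c\in\mathcal C_t(\mu)$, then $b^2c\in\mathcal C_t(\nu)$, and $\langle\Delta(\nu),b^2c\rangle\le(b^2/a)\langle\Delta(\mu),c\rangle$. ∎

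### A.2 Proof of Proposition 4.4

Let $\Lambda$ consist of $\mu$ and the vectors

$$
\lambda=\mu+x\Delta_i\mathbf e_i-(1+\epsilon-x)\Delta_i\mathbf e_k,\qquad i\ne k,\quad x\in\{0,\epsilon,2\epsilon,\dots,1+\epsilon\}.
$$

Under each such $\lambda$, arm $k$ has gap at least $\epsilon\Delta_{\min}$. Fix one of them. Let $J\subseteq\{i,k\}$ be the set of coordinates in which it differs from $\mu$, and let $L=\min_{l\in J}L_l(t)$.

Suppose that $L>0$, and put $\tau=\lfloor e^L\rfloor\ge e^L/2$. Then $\tau\le t$, and $\tau\le\sigma_{k,l}^2$ for all $l\in J$. By the chain rule, the divergence between the laws of the first $\tau$ rounds under $\mu$ and $\lambda$ is

$$
D=\sum_{l\in J}\sum_j\frac{\mathbb E_\mu[N_j(\tau)]\,(\lambda_l-\mu_l)^2}{2\sigma_{j,l}^2}
\le\frac12\sum_{l\in J}\big(\zeta_l(n)+1\big)(\lambda_l-\mu_l)^2 .
$$

The Bretagnolle–Huber inequality [LS20, Theorem 14.2] states that $\mathbb P_\mu(E)+\mathbb P_\lambda(E^c)\ge e^{-D}/2$ for every event $E$ determined by these rounds. Taking $E=\{N_k(\tau)\le\tau/2\}$ gives

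$$
2A\tau^\epsilon\ge R_\tau(\mu)+R_\tau(\lambda)\ge\frac{\tau\epsilon\Delta_{\min}}4e^{-D}.
$$

Write $\zeta_l=\zeta_l(n)$. The last two displays yield

$$
x^2\zeta_i+(1+\epsilon-x)^2\zeta_k\ge(1-\epsilon)\frac{2L}{\Delta_i^2}-C_1(1+\log A), \tag{4}
$$

where $C_1\ge0$ depends only on $\mu$ and $\epsilon$. If $L=0$, then (4) holds trivially.

We now choose $x$ for each constraint in (2).

- For the first, take $x=1+\epsilon$. Then $L=L_i(t)$, and the left side of (4) is $(1+\epsilon)^2\zeta_i$.
- For the second, take $x=0$. Then $L=L_k(t)$, and the left side is $(1+\epsilon)^2\zeta_k$.
- For the third, every $x$ gives $L\ge\min\{L_i(t),L_k(t)\}$. We claim that some $x$ makes the left side at most $(1+4\epsilon)^2H(\zeta_i,\zeta_k)$.

The claim is clear if $\zeta_i=\zeta_k=0$. Since the grid is symmetric under $x\mapsto1+\epsilon-x$, we may otherwise assume $\zeta_i\ge\zeta_k$. Put $x^*=\zeta_k/(\zeta_i+\zeta_k)\le1/2$, so that

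$$
(x^*)^2\zeta_i+(1-x^*)^2\zeta_k=H(\zeta_i,\zeta_k).
$$

Round $x^*$ down to a grid point $x$. Then $1+\epsilon-x\le1-x^*+2\epsilon\le(1+4\epsilon)(1-x^*)$, which proves the claim.

Hence $(1+4\epsilon)^2n/(1-\epsilon)$ violates each constraint by at most $2C_1(1+\log A)$. Fact 4.2(b) completes the proof, with $C=4C_1$. ∎

### A.3 Proof of Theorem 4.3

Under the hypothesis of Proposition 4.4, the cost of the feasible vector it provides gives

$$
V_t(\mu)\le\frac{(1+4\epsilon)^2}{1-\epsilon}R_t(\mu)+C(1+\log A), \tag{5}
$$

where $C$ depends on $\mu$ and $\epsilon$. Since $\Lambda$ is finite, uniform consistency supplies one $A$ that works for all $\Sigma$, $T$ and $t$. As $\epsilon$ can be arbitrarily small, the theorem follows for finite $t$. The case $t=\infty$ follows by taking limits. ∎

## B Algorithm and Regret Analysis: Omitted Proofs

### B.1 A delay inequality

The following lemma underlies both Lemma 5.1 and Theorem 6.2. For $\rho>0$ and $f\ge0$, call a measurable function $F:(-\infty,1]\to[0,\infty)$ a *$(\rho,f)$-profile* if

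$$
F(y)=f+y\quad(0\le y\le1),\qquad\int_{-\infty}^{y+1}F\le\rho F(y)\quad(y\le0). \tag{6}
$$

**Lemma B.1.**

*(a) If a $(\rho,f)$-profile exists, then $\rho\ge e$. Moreover, $1+f\ge\kappa(w)$, where $w\in(0,1]$ solves $\rho(w)=\rho$.*

*(b) For every $w\in(0,1]$, there is a $(\rho(w),\kappa(w)-1)$-profile that satisfies (6) with equality and tends to $0$ at $-\infty$.*

*Proof.* Fix $w\in(0,1]$, and let $\xi$ be exponential with rate $w$. Let $(Y_n)$ be a random walk with steps distributed as $1-\xi$, and put $\tau=\inf\{n\ge1:Y_n>0\}$. We use the classical ladder-height formula: when $Y_0=0$,

$$
\Pr[\tau<\infty,\ Y_\tau\in dy]=w\,dy\qquad(0<y<1). \tag{7}
$$

For completeness, we derive it. By the duality lemma [Fel71, XII.2], the expected occupation measure before $\tau$ equals the renewal measure of the descending ladder heights. There are infinitely many such heights, because the drift $1-1/w$ is nonpositive. Their spacings are exponential with rate $w$, by memorylessness. The measure therefore has a unit atom at $0$ and density $w$ on $(-\infty,0)$. Hence the density of $Y_\tau$ at $y$ is

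$$
we^{-w(1-y)}+\int_{y-1}^0w^2e^{-w(x+1-y)}\,dx=w .
$$

For any nonnegative $F$, put $\varphi(y)=e^{-wy}F(y)$. Direct integration gives

$$
\mathbb E[\varphi(y+1-\xi)]=\frac{e^{-wy}}{\rho(w)}\int_{-\infty}^{y+1}F\qquad(y\le0). \tag{8}
$$

If $F(y)=f+y$ on $[0,1]$, it also gives

$$
w\int_0^1\varphi=f+e^{-w}\big(\kappa(w)-1-f\big). \tag{9}
$$

(a) Taking $y=0$ in (6) shows that $f>0$. Put $b=\rho(w)/\rho$. By (6) and (8), the process $b^{n\wedge\tau}\varphi(Y_{n\wedge\tau})$ is a nonnegative supermartingale. Starting it at $Y_0=0$ gives

$$
f\ge\mathbb E\big[b^\tau\varphi(Y_\tau);\ \tau<\infty\big]. \tag{10}
$$

Suppose that $\rho<e$, and take $w=1$, so that $b>1$. By (7), $\tau$ is finite almost surely. The walk has mean zero and $Y_\tau>0$, so Wald's identity forces $\mathbb E[\tau]=\infty$. Since $\varphi\ge f/e$ on $[0,1]$, the right side of (10) is infinite, a contradiction.

Thus $\rho\ge e$, and we can choose $w$ with $b=1$. Now (7), (9) and (10) give $1+f\ge\kappa(w)$.

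(b) Let $f=\kappa(w)-1$, and put $\varphi(y)=e^{-wy}(f+y)$ on $(0,1]$. For $y\le0$, define

$$
\varphi(y)=\mathbb E\big[\varphi(Y_\tau);\ \tau<\infty\ \big|\ Y_0=y\big].
$$

By (7) and (9), $\varphi(0)=f$. Conditioning on the first step gives $\varphi(y)=\mathbb E[\varphi(y+1-\xi)]$ for $y\le0$. By (8), the function $F(y)=e^{wy}\varphi(y)$ satisfies (6) with equality. It tends to $0$ at $-\infty$ because $\varphi$ is bounded. ∎

### B.2 Proof of Lemma 5.1

Write $V_m=V_m(\nu)$. For a budget $x\ge0$, let $c[x]$ be the minimizer in (3) at the horizon $\sup\{m\le T:V_m\le x\}$. We take the minimizer of least Euclidean norm, so that the choice is measurable. By Fact 4.2(a), $c[x]$ costs at most $x$, and it belongs to $\mathcal C_m(\nu)$ whenever $m\le T$ and $V_m\le x$.

If $V_m=0$, set $g(m)=0$, which is feasible. It remains to treat the indices with $V_m>0$.

Suppose first that $V_T<\infty$. Take $F$ from Lemma B.1(b). The equality in (6) shows that $F$ is continuous and nondecreasing, and that $F(y)=\int_{-\infty}^yB$, where

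$$
B(y)=\frac{F(y+1)}{\rho(w)}\quad(y<0),\qquad B(y)=1\quad(0\le y\le1).
$$

The function $B$ is nondecreasing, since $\kappa(w)<\rho(w)$, and it tends to $0$ at $-\infty$. Define

$$
y_m=\inf\{y:V_TB(y)\ge V_m\}\in(-\infty,0],\qquad g(m)=\int_{-\infty}^{y_m+1}c\big[V_TB(y)\big]\,dy .
$$

The sequence $g$ is nondecreasing because $y_m$ is. On the unit interval $(y_m,y_m+1]$, the integrand lies in the closed convex set $\mathcal C_m(\nu)$. The rest of the integral is nonnegative, so $g(m)\in\mathcal C_m(\nu)$.

The cost of $g(m)$ is at most $V_TF(y_m+1)$. This is at most $V_TF(1)=\kappa(w)V_T$. Moreover, for $y<y_m$,

$$
V_TF(y+1)=\rho(w)V_TB(y)<\rho(w)V_m .
$$

Letting $y\uparrow y_m$ gives the other bound.

If $V_T=\infty$, take $g(m)=\int_{-\infty}^{1+\log V_m}c[e^y]\,dy$. The same argument gives monotonicity and feasibility, and the cost is at most $eV_m\le\rho(w)V_m$. ∎

### B.3 Proof of Lemma 5.5

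Write $\theta=\theta_k$. An epoch enters Step 3 only if

$$
\frac1r\le\theta\Delta_j(\nu)\quad\text{and}\quad\Delta_j(\nu)\le r\qquad(j\ne k). \tag{11}
$$

In particular, $1/\theta\le r^2$.

Accuracy and (11) give

$$
(1-4\theta)\Delta_j(\nu)\le\mu_k-\mu_j\le(1+4\theta)\Delta_j(\nu).
$$

Thus $k$ is the unique optimal arm of $\mu$, and greedy plays cost nothing. The opening sweeps cost at most $K\Delta_{\max}r^4$.

We measure the remaining plays first by the gaps $\Delta(\nu)$. Only indices $m\le t$ are reached within $t$ rounds, so the planned plays cost at most $\beta\langle\Delta(\nu),g(t)\rangle+Kr$. An inserted sweep costs at most $Kr$, whereas the $Kr^2$ planned plays before it cost at least $Kr/\theta$. The inserted sweeps therefore contribute a factor of at most $1+\theta$.

Converting to the true gaps costs a factor $1+4\theta$. By Lemma 5.1 and Fact 4.2(c), the minimum in the statement is then multiplied by at most

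$$
(1+4\theta)(1+\theta)\,\beta\,\frac{(1+4\theta)^2}{1-4\theta}.
$$

For $\theta\le1/10$, this is at most $1+c_0\theta$ with an absolute constant $c_0$. ∎

### B.4 Proof of Lemma 5.6

Condition on the history up to the commitment. Write $\theta=\theta_k$ and $d_l=(|\nu_l-\mu_l|-1/r)^+$. Consider a point of the schedule at which Step 3 has collected weighted numbers of samples $z_1,\dots,z_K$. Applying Fact 3.1(b) to the schedule run without interruption gives

$$
\Pr[\text{this point is reached and its test is passed}]\le\exp\Big(-\tfrac12\sum_lz_ld_l^2\Big). \tag{12}
$$

We use the inequality $\sum_{q\ge0}e^{-qx}\le1+1/x$ for $x>0$.

**Sweeps and planned plays.** The opening sweeps take $Kr^4$ rounds. By inaccuracy, some $d_l$ exceeds $1/r$. By (12), the test after the $q$-th inserted sweep is therefore passed with probability at most $e^{-q/(2r^2)}$. The expected number of rounds spent on planned plays and inserted sweeps is thus at most $(Kr^2+K)(1+2r^2)$.

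**Greedy plays.** These cost nothing if $k$ is optimal for $\mu$. Otherwise, choose $i$ with $\mu_i>\mu_k$. Then

$$
|\nu_i-\mu_i|+|\nu_k-\mu_k|\ge\Delta_i(\nu).
$$

Let $J=\{l\in\{i,k\}:|\nu_l-\mu_l|>2/r\}$. By (11), $\Delta_i(\nu)\ge10/r$, so $J$ is nonempty. Whether it has one element or two,

$$
\sum_{l\in J}d_l\ge\Delta_i(\nu)-\frac3r\ge(1-3\theta)\Delta_i(\nu).
$$

Put $S=\max\{1,\min_{l\in J}\sigma_{k,l}^2\}\in[1,\infty]$. We claim that

$$
\frac12\sum_{l\in J}\zeta_l(g(m))\,d_l^2\ge(1-3\theta)^2\log\min\{m,S\}. \tag{13}
$$

Indeed, $g(m)\in\mathcal C_m(\nu)$ and $\min_{l\in J}L_l(m)=\log\min\{m,S\}$. For $J=\{i\}$, use the first constraint of (2). For $J=\{k\}$, use the second. For $J=\{i,k\}$, use the third, together with the Cauchy–Schwarz bound

$$
\zeta_id_i^2+\zeta_kd_k^2\ge H(\zeta_i,\zeta_k)(d_i+d_k)^2 .
$$

Just before the $m$-th greedy play,

$$
z_l\ge\beta\,\zeta_l(g(m))+\frac{m-1}{\sigma_{k,l}^2}.
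$$

Also, $d_l>1/r$ for $l\in J$. By (12), (13) and the choice of $\beta$, this play takes place with probability at most

$$
\min\{m,S\}^{-1-\theta}\exp\Big(-\frac{m-1}{2r^2S}\Big).
$$

The terms with $m\le S$ sum to at most $1+1/\theta\le1+r^2$. If $S$ is finite, the terms with $m>S$ sum to at most $S^{-1}(1+2r^2S)\le1+2r^2$.

Multiplying the three expected numbers of rounds by $\Delta_{\max}$ proves the lemma. ∎

### B.5 Proof of Theorem 5.2

We may assume that some gap is positive. We may also assume that $t$ is finite, since the case $t=\infty$ follows by taking limits.

Call an epoch $r$ *bad* if $\|\nu-\mu\|_\infty>1/(2r)$, or if $\|\hat\mu-\mu\|_\infty>1/(2r)$ at one of its tests. Otherwise call it *good*. Every estimate in the epoch rests on at least $r^4$ sweeps. By Fact 3.1(a), the probability that epoch $r$ is reached and is bad is at most

$$
\delta_r=4Ke^{-r^2/8}.
$$

A good epoch that enters Step 3 never fails a test, so it is the last epoch.

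**Regret due to waiting.** If $r>1/\Delta_{\min}$ and epoch $r$ is good, the arm chosen in Step 1 is optimal. The expected cost of Step 2 over all epochs is therefore at most

$$
\Delta_{\max}\Big(\sum_{r\le1/\Delta_{\min}}2^r+\sum_{r\ge1}2^r\delta_r\Big)\le C .
$$

**Part (i).** In a commitment, (11) gives $\rho(w_k)\le e/\theta_k\le er^2$. By Lemmas 5.5 and 5.6 and Fact 4.2(b), Steps 1 and 3 of epoch $r$ cost at most $C(r^4+r^2\log t)$ within the first $t$ rounds. This holds in expectation given the history at the start of the epoch.

A good epoch $r$ is either the last one or takes at least $2^r$ rounds. Hence an epoch $r>1+\log_2t$ starts within $t$ rounds with probability at most $\delta_{r-1}$. Summing over $r$ gives $R_t(\mu)\le C(1+\log t)^5$.

**Part (ii).** Let $k=i^*(\mu)$ and

$$
r_1=\Big\lceil\max\Big\{\frac{2}{\theta_k\Delta_{\min}},\ 2\Delta_{\max}\Big\}\Big\rceil\le\frac C{\theta_k}.
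$$

In a good epoch $r\ge r_1$, each difference of means is estimated to within $1/r\le\Delta_{\min}/2$. Step 1 therefore selects $k$, and the other estimated gaps lie in

$$
[\Delta_{\min}/2,\ 2\Delta_{\max}]\subseteq[1/(\theta_kr),\ r].
$$

Such an epoch enters Step 3 and is the last one. So an epoch $r>r_1$ is reached with probability at most $\delta_{r-1}$. Together, Step 1, the inaccurate commitments and the terms $Cr^4$ of Lemma 5.5 cost at most

$$
C\sum_{r\le r_1}r^4+C\sum_{r>r_1}r^4\delta_{r-1}\le C\theta_k^{-5}.
$$

It remains to count the accurate commitments. Each one selects $k$, so it occurs in an epoch with $r^2\ge1/\theta_k$. At most one of them belongs to a good epoch. Their expected number is thus at most

$$
1+\sum_{r^2\ge1/\theta_k}\delta_r\le1+\theta_k\sum_{r\ge1}r^2\delta_r .
$$

The last sum depends only on $K$. Multiplying by the deterministic main term of Lemma 5.5 proves (ii). ∎

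### B.6 Proofs of Corollaries 5.3 and 5.4

*Corollary 5.3.* Assume $V_T(\mu)<\infty$, since otherwise there is nothing to prove. By Fact 4.2(c), $V_T(\mu)$ and $V_T(\mathbf e_k)$ are within a factor $C$ of each other. Hence $\theta_k$ is within a factor $C$ of $(1+V_T(\mu))^{-1/6}$. Since $\kappa(w)\le1+w$, Theorem 5.2(ii) gives

$$
R_T\le V_T+C\theta_kV_T+C\theta_k^{-5}\le V_T+C(1+V_T)^{5/6}. \qquad ∎
$$

*Corollary 5.4.* We first show that $V_{T_s}(\mu)/\log s\to v(\mu)$. By homogeneity, this ratio is the value of (3) with each $L_i$ divided by $\log s$.

Let $c$ be feasible for the limiting program, and let $x>0$. By continuity and Fact 4.2(b), the vector $c+x\mathbf 1_{-k}$ is feasible for the rescaled program for all large $s$. Conversely, the minimizers of the rescaled programs are bounded, again by Fact 4.2(b), and their limit points are feasible for the limiting program. This proves the convergence.

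The claim about the tuned algorithm now follows from Theorem 4.3, Theorem 5.2(i) and Corollary 5.3.

For the converse, apply (5) with

$$
A=1+\max_{\lambda\in\Lambda}R_{T_s}(\lambda),
$$

so that $\log A=o(\log s)$. Take $t=T_s$, or let $t\to\infty$ if $T_s=\infty$. Divide by $\log s$, let $s\to\infty$, and then let $\epsilon\to0$. ∎

## C Exact Trade-off: Omitted Proofs

### C.1 Proof of Theorem 6.2

For sufficiency, apply Theorem 5.2 with $T=\infty$, all $w_k=w$, and all $\theta_k$ equal to a small constant that depends on $K$, $w$ and $\epsilon$.

For necessity, suppose that $(\rho,\kappa)$ is attainable. We construct a $(\rho,f)$-profile with $1+f\le\kappa$. Lemma B.1(a) then gives the theorem.

**The instances.** Fix an integer $n\ge2$ and put $d=n^2$. Take arms $0,1,\dots,d$, where arm $0$ is optimal and

$$
\Delta_l=(1+1/n)^{l-d}\qquad(1\le l\le d).
$$

Consider the policy that Definition 6.1 provides for $K=d+1$ and $\epsilon=1/n$. For large $M$, put $t_l=\lceil\exp(M^{l+1}\Delta_l^2/2)\rceil$ and

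$$
\sigma_{0,0}^2=1,\qquad\sigma_{0,l}^2=t_l,\qquad\sigma_{j,l}^2=M^{-l}\qquad(1\le l\le j\le d).
$$

All other entries are infinite. This matrix belongs to $\mathcal S_K$, and the means do not depend on $M$.

Since $L_0=0$, the constraints (2) reduce to

$$
\sum_{j\ge i}c_j\ge\frac{2\log\min\{t,t_i\}}{M^i\Delta_i^2}\qquad(1\le i\le d).
$$

At $t=t_l$, and for large $M$, the right side lies in $[M,M+1]$ for $i\le l$ and is at most $2$ for $i>l$. Thus $M\mathbf e_l+2\mathbf e_d$ is feasible, and

$$
V_{t_l}\le M\Delta_l+2,\qquad V_\infty=V_{t_d}\le M+2 .
$$

By the regret guarantee, the vectors $(\mathbb E[N_j(t_l)]/M)_{1\le j\le d}$ stay bounded as $M\to\infty$. Let $x^{(1)}\le\dots\le x^{(d)}$ be their limits along a common subsequence. Apply Proposition 4.4, first letting $M\to\infty$ and then letting its accuracy parameter tend to zero. Together with the two regret guarantees, this gives

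$$
\sum_{j\ge l}x_j^{(l)}\ge1,\qquad
\langle\Delta,x^{(l)}\rangle\le\Big(\rho+\frac1n\Big)\Delta_l,\qquad
\langle\Delta,x^{(d)}\rangle\le\kappa+\frac1n. \tag{14}
$$

**From play counts to a function.** Place consecutive intervals $I_1,\dots,I_d$ on the line, from left to right. Take $I_d=[0,1]$, and for $j<d$ give $I_j$ length $x_j^{(j)}$. Let $y_j$ be the left endpoint of $I_j$. Define $B_n=\Delta_j$ on $I_j$ and $B_n=0$ to the left of $y_1$, and put $F_n(y)=\int_{-\infty}^yB_n$. Since $\Delta_d=1$, we have $F_n(y)=F_n(0)+y$ on $[0,1]$.

We claim that

$$
F_n(y_l+1)\le\langle\Delta,x^{(l)}\rangle\qquad(1\le l\le d). \tag{15}
$$

For $j<l$, monotonicity gives $x_j^{(l)}\ge|I_j|$, so these coordinates cost at least $F_n(y_l)$. The coordinates $j\ge l$ have total mass at least one, by (14). They also satisfy $x_j^{(l)}\le|I_j|$ whenever $j<d$. The cheapest unit of mass under these caps fills the intervals from left to right, and it costs $\int_{y_l}^{y_l+1}B_n$. This proves (15).

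Put $\rho_n=(\rho+1/n)(1+1/n)$. If $y$ lies in the interior of $I_l$ with $l<d$, then (14) and (15) give

$$
F_n(y+1)\le F_n(y_{l+1}+1)\le\rho_n\Delta_l=\rho_nB_n(y).
$$

They also give

$$
\int_{-\infty}^{y_1}F_n(y+1)\,dy=\int_{y_1}^{y_1+1}F_n\le\rho_n\Delta_1,\qquad F_n(1)\le\kappa+\frac1n .
$$

Integrating, we obtain

$$
\int_{-\infty}^{y+1}F_n\le\rho_n\big(F_n(y)+\Delta_1\big)\qquad(y\le0).
$$

**Passing to the limit.** As $n\to\infty$, we have $\rho_n\to\rho$ and $\Delta_1=(1+1/n)^{1-n^2}\to0$. Let $F=\liminf_nF_n$ pointwise, and let $f=F(0)$. Then $F(y)=f+y$ on $[0,1]$, and $1+f\le\kappa$. By Fatou's lemma,

$$
\int_{-\infty}^{y+1}F\le\rho F(y)\qquad(y\le0).
$$

Thus $F$ is a $(\rho,f)$-profile, as required. ∎
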